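# Sharp Linear Rates of Preconditioned Hyperbolic Smoothing L-BFGS Methods for Strongly Convex Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the linear rate of Zhao's preconditioned hyperbolic smoothing modified L-BFGS method (HMLBFGS) depends on the smoothing parameter $\tau$. The components are assumed smooth and strongly convex, at least two are active at the solution, and the algorithmic parameters are independent of $\tau$.

Over arbitrary starting points, the worst-case asymptotic convergence factor is $1-\Theta(\tau^{5/3})$. It is at most $1-c\tau$ without the preconditioner and at most $1-c\tau^{2/3}$ without the memory, so the combination can be slower than either ingredient. The lower bound uses three quadratics in two variables and a $\tau$-dependent open set of starting points.

If the initial objective gap is $O(\tau)$, the sharp exponent is $2/3$. Under strict complementarity, the exponents $5/3$ and $2/3$ become $1$ and $0$. Two remedies are also analyzed. Screening the stored pairs in the metric of the preconditioner gives the sharp exponent $2/3$. A subsequently proposed diagonal method has the sharp exponent $1$, even with warm starts and strict complementarity.

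**Keywords:** finite minimax problem; hyperbolic smoothing; L-BFGS; preconditioning; lower bounds.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x).$$
Hyperbolic smoothing [4] introduces the variable $z=(x,t)$ and replaces $f$ by
$$\Phi_\tau(z)=t+\sum_i\phi_\tau(f_i(x)-t),\qquad \phi_\tau(r)=\tfrac12\bigl(r+\sqrt{r^2+\tau^2}\bigr).$$
The Hessian of $\Phi_\tau$ can have norm of order $1/\tau$. To compensate, Zhao [1] initializes L-BFGS with a matrix $P(z,\tau)$ that majorizes this Hessian. Its weights are those of smoothed iteratively reweighted least squares [5]. A secant pair is stored only if it passes two Euclidean curvature tests. For fixed $\tau$, the resulting method converges linearly under a Polyak–Łojasiewicz condition [1, Theorem 9.1]. When the constant in that condition is of order one, the proof gives a factor $1-c\tau^3$. Remark 6.2 of [1] notes that the analysis gives no lower bound on the Armijo step that is uniform in $\tau$.

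Later work obtains such a bound by changing the algorithm. The method of [2] uses a diagonal majorizer and retests the stored pairs in the current metric. The method of [3] uses conjugate gradient directions that satisfy an energy inequality. A uniform step length, however, does not determine how the rate depends on $\tau$.

The ingredients of HMLBFGS also occur elsewhere. Structured initial matrices are analyzed in [6], cautious updating originates in [7], and two-sided pair tests are studied in [9]. Mannel [8] retests old pairs at every iteration and observes that preset thresholds may slow convergence. The closest negative result is that of Asl and Overton [10]: on a nonsmooth function that is unbounded below, scaled L-BFGS with one pair can fail where the gradient method succeeds. They study smoothed problems experimentally in [11]. We know of no earlier matching bounds in $\tau$ for the methods of [1, 2].

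The question addressed here is how much of the ill-conditioning these methods remove. We say that a method has *exponent* $e$ on a class of problems and starting points if the following two statements hold.

- For each problem and all small $\tau$, the objective gaps of every run have asymptotic Q-factor at most $1-c\tau^e$.
- If $e>0$, some fixed problem has runs, for arbitrarily small $\tau$, whose gaps have R-factor at least $1-C\tau^e$.

A start is *warm* if its objective gap is $O(\tau)$. For smooth strongly convex components, at least two of them active at the solution, and for parameters independent of $\tau$, we obtain the following exponents.

| Method | Start | Strict complementarity | General case |
|---|---|---|---|
| HMLBFGS [1] | arbitrary | $1$ | $5/3$ |
| HMLBFGS [1] | warm | $0$ | $2/3$ |
| No memory, or pairs retested in the metric $P$ | either | $0$ | $2/3$ |
| Diagonal method [2] | either | $1$ | $1$ |

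The table summarizes three contributions.

1. All the upper bounds are proved in Theorem 4.2. It also gives the bound $1-c\tau$ for HMLBFGS with the preconditioner switched off.
2. Theorems 6.1 and 6.2 give the lower bounds in the last three rows. They cover every direction rule that satisfies two standard inequalities in the relevant metric. The exponent $2/3$ occurs even if the preceding smoothing layer is solved exactly.
3. Theorem 7.3 gives the lower bounds in the first row, for every choice of the parameters. One pair stays in memory forever and forces all later steps to have order $\tau$. Thus HMLBFGS has no uniform Armijo bound. On one of these examples, reaching $f-\min f\le3\tau$ takes $\Omega(\tau^{-3/2})$ iterations with the preconditioner and $O(\tau^{-1}\log(1/\tau))$ without it.

Two classical phenomena lie behind the examples. One is the zigzagging of steepest descent [12]. The other is the fractional power that appears along a barrier path when strict complementarity fails [13].

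Section 2 states the assumptions and methods. Sections 3 and 4 prove the upper bounds. Section 5 introduces the model problem, Sections 6 and 7 prove the lower bounds, and Section 8 concludes.

## 2 Preliminaries

**Assumption 2.1.** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq L_iI$ on $\mathbb R^n$ with $\mu>0$. At least two components are active at the minimizer $x^*$ of $f$.

This assumption holds throughout. Its last part excludes only problems for which $f$ coincides with one component near $x^*$. Put $f^*=f(x^*)$.

Norms are Euclidean, and $\|d\|_A^2=d^TAd$. For scalars or symmetric matrices, $A\lesssim B$ means $A\preceq CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on the problem and the fixed parameters, but never on $\tau$ or the iteration index. We always take $\tau$ sufficiently small, and we write $\Phi=\Phi_\tau$ and $\phi=\phi_\tau$.

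Set $r_i=f_i(x)-t$, $q_i=(\nabla f_i(x),-1)$ and
$$\omega_i=\sqrt{r_i^2+\tau^2},\qquad \pi_i=\phi'(r_i),\qquad \vartheta_i=2\phi''(r_i)=\frac{\tau^2}{\omega_i^3}=\frac{(4\pi_i(1-\pi_i))^{3/2}}{\tau}.\tag{2.1}$$
Then
$$g:=\nabla\Phi=(0_n,1)+\sum_i\pi_iq_i,\qquad \nabla^2\Phi=\sum_i\pi_i\operatorname{diag}(\nabla^2f_i,0)+\frac12\sum_i\vartheta_iq_iq_i^T\succ0.$$
With $\Pi_x=\operatorname{diag}(I_n,0)$, $\bar L=\sum_iL_i$ and $\delta>0$, the preconditioner is
$$P(z)=\delta I+\bar L\Pi_x+\frac12\sum_i\omega_i^{-1}q_iq_i^T.$$
By [1, Lemma 4.1 and Theorem 4.3], for all $z$ and $d$,
$$\nabla^2\Phi(z)\preceq P(z),\qquad \Phi(z+d)\le\Phi(z)+g^Td+\tfrac12d^TP(z)d.\tag{2.2}$$

A *multiplier* is a probability vector $\bar\pi$, supported on the active indices, with $\sum_i\bar\pi_i\nabla f_i(x^*)=0$. Fix a multiplier $\pi^*$ of maximal support, and let $S=\{i:0<\pi_i^*<1\}$. All multipliers agree with $\pi^*$ outside $S$. *Strict complementarity* means that $\pi_i^*>0$ for every active $i$. In that case $S$ is the active set.

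Let $r^+=\max\{r,0\}$ and $F(z)=t+\sum_ir_i^+$. Then $f(x)\le F(z)\le\Phi(z)\le F(z)+m\tau/2$. The identity $F=\sum_i\pi_i^*f_i+\sum_i(r_i^+-\pi_i^*r_i)$ gives
$$\Phi(z)\ge f^*+\frac\mu2\|x-x^*\|^2+\sum_i\min\{\pi_i^*,1-\pi_i^*\}|r_i|.\tag{2.3}$$
Also,
$$\Phi(z)\ge\max\{t,\ f_i(x)+f_j(x)-t\}\qquad(i\ne j).\tag{2.4}$$
Hence the sublevel sets of $\Phi$ are bounded uniformly in $\tau$, and $\Phi$ has a unique minimizer $z_\tau=(x_\tau,t_\tau)$.

For a fixed $K\ge m/2$, a *warm start* is a point of the convex set
$$\mathcal W_\tau=\{z:\Phi(z)\le f^*+K\tau\}.$$
This set contains $z_\tau$. If $0<\tau_{\rm fac}<1$ and $K=m/(2\tau_{\rm fac})$, it also contains the minimizer $z_{\tau/\tau_{\rm fac}}$ of the preceding layer, because $\Phi_\tau$ increases with $\tau$.

**The HMLBFGS inner iteration** [1, Algorithms 1–3]. Fix $m_L\ge1$, $\alpha,\beta\in(0,1)$, $0<m_{\rm cur}<M_{\rm cur}$, $\chi_0>0$ and $0<\chi_{\min}\le\chi_{\max}$. Start at $z_0$ with empty memory, and write $g_k=g(z_k)$ and $P_k=P(z_k)$.

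1. Set $d_k=-H_kg_k$. The matrix $H_k$ is obtained from $\chi P_k^{-1}$ by applying, for each stored pair in order, the update
$$H\mapsto(I-\rho sy^T)H(I-\rho ys^T)+\rho ss^T,\qquad\rho=1/s^Ty.\tag{2.5}$$
If the memory is empty, $\chi=\chi_0$. Otherwise $\chi$ is $s^Ty/y^TP_k^{-1}y$ for the newest pair, clipped to $[\chi_{\min},\chi_{\max}]$.
2. Set $z_{k+1}=z_k+\lambda_kd_k$, where $\lambda_k$ is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $\Phi(z_k+\lambda d_k)\le\Phi(z_k)+\alpha\lambda g_k^Td_k$.
3. Store $(s,y)=(z_{k+1}-z_k,\,g_{k+1}-g_k)$ if
$$s^Ty>\max\{m_{\rm cur}\|s\|^2,\ \|y\|^2/M_{\rm cur}\},\tag{2.6}$$
and delete the oldest pair if there are now more than $m_L$. Otherwise leave the memory unchanged.

Since $\Phi$ is convex, the negative-curvature corrections of [1] are never used, and its three variants coincide. We use exact arithmetic, with no iteration caps and without the optional zero-curvature tolerance. Note that (2.6) fails whenever $\|y\|\ge M_{\rm cur}\|s\|$. The *unpreconditioned variant* replaces $P_k$ by $I$ in step 1.

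For a fixed $L\ge0$, the diagonal matrix of [2] is
$$P^{\rm d}=\delta I+L\Pi_x+\sum_i\omega_i^{-1}\operatorname{diag}\bigl(\|\nabla f_i\|_1|\partial_1f_i|,\dots,\|\nabla f_i\|_1|\partial_nf_i|,1\bigr).$$
The Cauchy–Schwarz inequality gives $P\lesssim P^{\rm d}$ [2, Lemma 4.4].

**Definition 2.2.** Let $Q\in\{P,P^{\rm d}\}$. A method is *$Q$-related* if it uses the line search in step 2 and its directions satisfy
$$-g_k^Td_k\gtrsim g_k^TQ(z_k)^{-1}g_k,\qquad d_k^TQ(z_k)d_k\lesssim-g_k^Td_k.\tag{2.7}$$

The iteration without memory, $d_k=-\chi_0P_k^{-1}g_k$, is $P$-related. By [2, Proposition 6.1], (2.7) also holds for L-BFGS with initial matrix $\chi Q^{-1}$ if each iteration retains only the pairs with
$$s^Ty>\max\{m_{\rm cur}\|s\|_Q^2,\ \|y\|_{Q^{-1}}^2/M_{\rm cur}\}$$
for the current $Q$. In particular, the inner iteration of [2] is $P^{\rm d}$-related.

We write
$$\Delta(z)=\Phi(z)-\Phi(z_\tau),\qquad\Delta_k=\Delta(z_k),\qquad D_k=\Delta_k-\Delta_{k+1}.$$
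The Armijo condition and convexity give
$$\alpha\lambda_k|g_k^Td_k|\le D_k\le\lambda_k|g_k^Td_k|.\tag{2.8}$$
If $\Phi(z_k+\lambda d_k)\le\Phi(z_k)+\lambda g_k^Td_k+\frac12\Gamma\lambda^2|g_k^Td_k|$ for $0\le\lambda\le1$, then
$$\lambda_k\ge\min\{1,\ 2\beta(1-\alpha)/\Gamma\}.\tag{2.9}$$

## 3 Hyperbolic Smoothing Near the Solution

This section compares the preconditioner with the Hessian $N:=\nabla^2\Phi(z_\tau)$. The active gradients need not be independent.

**Lemma 3.1.** On $\mathcal W_\tau$ we have $\|z-(x^*,f^*)\|\lesssim\sqrt\tau$. For $i\in S$ we have $\omega_i\asymp\tau$, $\vartheta_i\asymp1/\tau$ and $\pi_i\gtrsim1$. For inactive $i$ we have $\omega_i\asymp1$ and $\pi_i\lesssim\tau^2$.

*Proof.* Inequality (2.3) bounds $x-x^*$ and the residuals with $i\in S$. Inequality (2.4), applied to two active indices, bounds $t-f^*$. The inactive residuals are therefore negative and bounded away from zero. The remaining claims follow from (2.1). ∎

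**Lemma 3.2.** We have $\|x_\tau-x^*\|\lesssim\tau^{2/3}$ and
$$I\lesssim N\lesssim I+\nabla^2\Phi(z)\quad(z\in\mathcal W_\tau),\qquad P(z_\tau)\lesssim\tau^{-2/3}N.$$
Under strict complementarity, $P(z)\asymp\nabla^2\Phi(z)\asymp N$ on $\mathcal W_\tau$.

*Proof.* Evaluate $r_i,\pi_i,\vartheta_i$ at $z_\tau$, and put $R=\|x_\tau-x^*\|$. Stationarity says that $\sum_i\pi_i=1$ and that $x_\tau$ minimizes $\sum_i\pi_if_i$. Thus $\pi$ violates the linear constraints defining a multiplier by $O(R+\tau^2)$. By Hoffman's bound [14], the distance to a fixed nonempty polyhedron is at most a constant times the constraint violation. Hence some multiplier $\bar\pi$ satisfies $\|\pi-\bar\pi\|\lesssim R+\tau^2$.

Since $\sum_i\bar\pi_if_i(x_\tau)\ge f^*+\mu R^2/2$ and $\sum_i\pi_if_i(x_\tau)\le f^*$,
$$\frac\mu2R^2\le\sum_i(\bar\pi_i-\pi_i)r_i.$$
A term with $i\in S$ is $O(\tau|\pi_i-\bar\pi_i|)$. For $i\notin S$ we have $\bar\pi_i\in\{0,1\}$, and the term is positive only if $|\pi_i-\bar\pi_i|<1/2$. It is then at most $\tau|\pi_i-\bar\pi_i|^{1/2}$, because $|r_i|\le\tau/\sqrt{4\pi_i(1-\pi_i)}$. Therefore $R^2\lesssim\tau(R+\tau^2)^{1/2}$, which gives $R\lesssim\tau^{2/3}$. By (2.1),
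$$\vartheta_i\lesssim|\pi_i-\bar\pi_i|^{3/2}/\tau\lesssim1\qquad(i\notin S).\tag{3.1}$$

Next we show that $\vartheta_i\gtrsim1$ for some $i$. This is clear if $S\ne\emptyset$. Otherwise $\pi_i^*=1$ for some $i$, and we take another active index $j$. For small $\tau$ we have $\pi_j<1/2<\pi_i$, so
$$0<r_i<f_i(x_\tau)-f_j(x_\tau)\lesssim\tau^{2/3}.$$
Again $\vartheta_i\gtrsim1$. Consequently $N\gtrsim\Pi_x+q_iq_i^T\gtrsim I$, since $q_i$ is bounded and has last entry $-1$.

Let $T(x)=I+\tau^{-1}\sum_{i\in S}q_i(x)q_i(x)^T$. On $\mathcal W_\tau$ each $q_i$ varies by $O(\sqrt\tau)$, so $T(x)\asymp T(x_\tau)$. By (3.1) and Lemma 3.1,
$$N\lesssim T(x)\lesssim I+\nabla^2\Phi(z).$$
Under strict complementarity, Lemma 3.1 gives $P(z)\lesssim T(x)\lesssim\nabla^2\Phi(z)$, and (2.2) completes the equivalences.

Finally, $\omega_i^{-1}\le\tau^{-2/3}(1+\vartheta_i)$, as one sees by comparing $\omega_i$ with $\tau^{2/3}$. Hence $P(z_\tau)\lesssim\tau^{-2/3}(I+N)\lesssim\tau^{-2/3}N$. ∎

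## 4 Fixed-Smoothing Linear Rates

We begin with the usual bound on safeguarded L-BFGS matrices, written in an auxiliary norm. The argument is that of [1, Lemma 6.1] and [6, Lemma 4.1].

**Lemma 4.1.** For HMLBFGS, $H_k\gtrsim P_k^{-1}$. Suppose that $I\lesssim A\lesssim P_k$ and that every stored pair satisfies $s^TAs\lesssim\|s\|^2$. Then $d_k^TAd_k\lesssim|g_k^Td_k|$. Both statements hold for the unpreconditioned variant with $P_k$ replaced by $I$.

*Proof.* Each direct BFGS update adds at most $yy^T/s^Ty\preceq M_{\rm cur}I$. Thus $H_k^{-1}\preceq P_k/\chi+m_LM_{\rm cur}I\lesssim P_k$.

Conjugating (2.5) by $A^{1/2}$ replaces $(s,y)$ by $(A^{1/2}s,A^{-1/2}y)$. Both new vectors have norm $O(\|s\|)$, and $\rho\lesssim\|s\|^{-2}$. The conjugated initial matrix is bounded, and there are at most $m_L$ updates. Hence $H_k\lesssim A^{-1}$, which implies $H_kAH_k\lesssim H_k$. ∎

**Theorem 4.2 (Upper bounds).** Under Assumption 2.1 there is $c>0$ such that, for all small $\tau$, every run that does not reach $z_\tau$ exactly converges to $z_\tau$ and satisfies
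$$\limsup_{k\to\infty}\Delta_{k+1}/\Delta_k\le1-c\tau^e.$$
Let $e_0=0$ under strict complementarity and $e_0=2/3$ otherwise. Then one can take

1. $e=1+e_0$ for HMLBFGS from any start;
2. $e=e_0$ for HMLBFGS from a warm start, and for $P$-related methods from any start;
3. $e=1$ for the unpreconditioned variant and for $P^{\rm d}$-related methods.

For warm-started HMLBFGS under strict complementarity, $\Delta_{k+1}\le(1-c)\Delta_k$ holds for every $k$.

*Proof.* On bounded sets, $P\lesssim P^{\rm d}\lesssim\tau^{-1}I$. Combine Lemma 4.1 for $A=I$ with (2.2) and (2.9). This gives $\lambda_k\gtrsim\tau$ for HMLBFGS, with or without the preconditioner. For related methods, (2.7) gives $\lambda_k\gtrsim1$. By (2.8),
$$D_k\gtrsim\begin{cases}\tau\,g_k^TP_k^{-1}g_k&\text{for HMLBFGS},\\ g_k^TP_k^{-1}g_k&\text{for }P\text{-related methods},\\ \tau\|g_k\|^2&\text{for the methods in item 3}.\end{cases}\tag{4.1}$$
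In each case $g_k\to0$, so $z_k\to z_\tau$. The iterates eventually lie in the unit ball about $(x^*,f^*)$, where the constants in (4.1) do not depend on $z_0$. Moreover,
$$g_k^TN^{-1}g_k/\Delta_k\to2,\qquad P_k\to P(z_\tau),\qquad I\lesssim N,\qquad P(z_\tau)\lesssim\tau^{-e_0}N.$$
This proves all claims except those for warm-started HMLBFGS.

After a warm start, every accepted segment lies in $\mathcal W_\tau$. Averaging $N\lesssim I+\nabla^2\Phi$ over such a segment shows that a stored pair satisfies
$$s^TNs\lesssim\|s\|^2+s^Ty\lesssim\|s\|^2.$$
For large $k$ we have $P_k\succeq N/2$, so Lemma 4.1 applies with $A=N$. Since $d_k\to0$, we also have $\nabla^2\Phi\preceq2N$ on $[z_k,z_k+d_k]$ for large $k$. Then (2.9) gives $\lambda_k\gtrsim1$, which removes the factor $\tau$ from the first line of (4.1).

Under strict complementarity, $P_k\asymp N$ for every $k$. Lemma 4.1 and (2.2) then give $\lambda_k\gtrsim1$ from the start. Since $\nabla^2\Phi\gtrsim N$ on $\mathcal W_\tau$, we obtain $D_k\gtrsim g_k^TN^{-1}g_k\gtrsim\Delta_k$. ∎

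## 5 A Model Problem

### 5.1 Residual coordinates

For $x=(u,v)$, $0<a\le1/4$ and $0\le b\le1/4$, define
$$f_1=\frac\mu2(u^2+v^2)+au-bv,\qquad f_2=f_1-u,\qquad f_3=f_1+v.\tag{5.1}$$
Here $x^*=0$, $f^*=0$, and all three components are active. The unique multiplier is $\pi^*=(1-a-b,a,b)$. Strict complementarity holds exactly when $b>0$.

The residuals $r=(r_1,r_2,r_3)$ are global coordinates on $\mathbb R^3$, with $u=r_1-r_2$ and $v=r_3-r_1$. In these coordinates
$$\Phi=\frac\mu2\|x\|^2+\sum_i\bigl(\phi(r_i)-\pi_i^*r_i\bigr)\tag{5.2}$$
is convex, with gradient
$$G=\pi-\pi^*+\mu(u-v,\,-u,\,v).$$
Let $J$ have rows $q_i^T$. Then $g=J^TG$. Writing $d_x$ for the $x$-part of $d$, we have
$$r(z+d)=r(z)+Jd+\frac\mu2\|d_x\|^2(1,1,1).\tag{5.3}$$

On bounded sets, $J$ and $J^{-1}$ are bounded. Put $\Omega=2\operatorname{diag}(\omega_i)$, $\omega=\max_i\omega_i$ and $\hat A=J^{-T}(\delta I+\bar L\Pi_x)J^{-1}$. Then
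$$JP^{-1}J^T=(\Omega^{-1}+\hat A)^{-1}=\Omega-\Omega\hat A(\Omega^{-1}+\hat A)^{-1}.$$
On bounded sets it follows that
$$\|P^{-1}\|\lesssim\omega,\qquad g^TP^{-1}g\asymp\sum_i\omega_iG_i^2,\qquad(JP^{-1}g)_i=2\omega_i\bigl(G_i+O(\omega)\bigr).\tag{5.4}$$

When $b=0$, the coordinate $v$ is the slow one. The next lemma controls the gap in terms of it.

**Lemma 5.1.** Let $b=0$. Then $v_\tau=-(1+o(1))(\tau^2/(4\mu))^{1/3}$ as $\tau\to0$. Let $|\varpi|\le1$, and set
$$\ell(z)=v_\tau-v+\varpi(u-u_\tau).$$
If $\Delta=\Delta(z)$ is below a sufficiently small constant, then

1. $\|z-z_\tau\|^2\lesssim\Delta$ and $\omega\lesssim\sqrt\Delta+\tau^{2/3}$;
2. $\Delta\lesssim\ell(z)^2+g^TP^{-1}g$ whenever $\ell(z)\ge\Delta^{3/4}$.

*Proof.* At $z_\tau$ we have $\phi'(r_3)=-\mu v_\tau\to0$, so $r_3/\tau\to-\infty$. Since $r_1=O(\tau)$, it follows that $r_3=(1+o(1))v_\tau$ and $\phi'(r_3)=(1+o(1))\tau^2/(4v_\tau^2)$. This gives the formula for $v_\tau$.

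Put $\xi=r(z)-r(z_\tau)$. By (5.2),
$$\Delta=\frac\mu2\|x-x_\tau\|^2+\sum_iB_i,\qquad B_i=\phi(r_i)-\phi(r_i(z_\tau))-\phi'(r_i(z_\tau))\xi_i\ge0.$$
For $i=1,2$ we have $r_i(z_\tau)=O(\tau)$, and $\phi''\gtrsim1/\tau$ within distance $\tau$ of this point. Hence $B_i\gtrsim\xi_i^2/(\tau+|\xi_i|)$ and $\omega_i\asymp\tau+|\xi_i|$. Therefore
$$\xi_i^2\lesssim\omega_i\Delta,\qquad|\xi_i|\lesssim\omega_i\lesssim\Delta+\tau\qquad(i=1,2).\tag{5.5}$$
Together with $\xi_3=\xi_1+v-v_\tau$, this proves item 1.

For item 2, write $\xi_3=-\ell+\xi_1+\varpi(\xi_1-\xi_2)$. If $\ell\ge\Delta^{3/4}$ and $\Delta$ is small, then (5.5) gives $\xi_3\le C\tau$. The interval between $r_3(z)$ and $r_3(z_\tau)$ thus lies to the left of $-c\tau^{2/3}$, where $\phi''\lesssim1$. Since $G(z_\tau)=0$, we obtain $|G_3|\lesssim|\xi_3|+|\xi_1|$. Convexity and (5.5) now give
$$\Delta\le G^T\xi\lesssim\Bigl(\Delta\sum_i\omega_iG_i^2\Bigr)^{1/2}+\ell^2+(\Delta+\tau)\Delta.$$
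Absorb the last term, apply Young's inequality to the first, and use (5.4). ∎

### 5.2 A slow-decay lemma

The following lemma turns bounds on individual steps into a lower bound along the whole run.

**Lemma 5.2.** For every $C_1\ge1$ there are $\eta_*,C_2>0$ with the following property. Let $0<\epsilon\le\eta\le\eta_*$, $0<\bar\lambda\le1$ and $\iota\in\{0,1\}$. Let $\Delta_k\downarrow0$ and $D_k=\Delta_k-\Delta_{k+1}$. Let $\ell_k$ be real numbers, with $\Delta_0\le\eta^2$ and $\ell_0\ge\eta^{7/5}$. Suppose that, for every $k$,

1. $\ell_k^2\le C_1\Delta_k$;
2. $(\ell_{k+1}-\ell_k)^2\le C_1\bar\lambda(\iota\sqrt{\Delta_k}+\epsilon)D_k$;
3. $\Delta_k\le C_1(\ell_k^2+D_k/\bar\lambda)$ whenever $\ell_k\ge\Delta_k^{3/4}$.

Then $\ell_k>0$ for all $k$, and
$$\iota+\epsilon/\ell_k\le(\iota+4\epsilon/\ell_0)\exp(C_2\bar\lambda\epsilon k).\tag{5.6}$$
In particular, $\liminf_k\Delta_k^{1/k}\ge1-2C_2\bar\lambda\epsilon$.

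*Proof.* Constants in this proof depend only on $C_1$. Put $E_k=\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}$, so that $D_k\le2\sqrt{\Delta_k}E_k$. Call $k$ *fast* if $\Delta_k\ge2C_1\ell_k^2$.

If $k$ is fast, $\ell_k>0$ and $\ell_k\ge\Delta_k^{3/4}$, then condition 3 gives $\bar\lambda\le2C_1D_k/\Delta_k$. Substituting this in condition 2 yields
$$|\ell_{k+1}-\ell_k|\lesssim\sqrt\eta\,E_k.\tag{5.7}$$
Over an initial sequence of fast indices, the total change in $\ell$ is therefore $O(\eta^{3/2})$. For small $\eta_*$, induction gives $\ell_k\ge\ell_0/2\ge\Delta_k^{3/4}$ throughout this sequence. Since $\Delta_k\to0$, there is a first index $k_1$ that is not fast, and $\ell_{k_1}\ge\ell_0/2$. This proves (5.6) for $k\le k_1$.

Set $c_1=(8C_1)^{-1/2}$ and $U_k=\ell_k-c_1\sqrt{\Delta_k}$. Then $U_{k_1}\ge\ell_0/4$. Suppose that $U_k>0$. For small $\eta_*$ this implies $\ell_k\ge\Delta_k^{3/4}$.

If $k$ is fast, (5.7) gives $U_{k+1}\ge U_k$. Otherwise $U_k\ge\ell_k/2\gtrsim\sqrt{\Delta_k}$, and condition 2 gives
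$$(\ell_{k+1}-\ell_k)^2\lesssim\bar\lambda(\iota U_k+\epsilon)U_kE_k.$$
By Young's inequality, $|\ell_{k+1}-\ell_k|\le c_1E_k+C\bar\lambda(\iota U_k+\epsilon)U_k$. In both cases,
$$U_{k+1}\ge\bigl(1-C\bar\lambda(\iota U_k+\epsilon)\bigr)U_k.$$
Condition 1 gives $U_k\lesssim\eta$, so the factor is at least $1/2$. Hence $U_{k+1}>0$, and
$$\iota+\epsilon/U_{k+1}\le(1+2C\bar\lambda\epsilon)(\iota+\epsilon/U_k).$$
Iterating and using $\ell_k\ge U_k$ proves (5.6). The last assertion follows from condition 1. ∎

In the applications, a run that reaches $z_\tau$ would be continued as a constant sequence. The conclusion $\ell_k>0$ shows that this does not occur.

## 6 Lower Bounds for Warm Starts

The first result shows that exact warm starts, even combined with screening in the metric $P$, do not give a rate independent of $\tau$.

**Theorem 6.1 (The exponent $2/3$).** Fix $\tau_{\rm fac}\in(0,1)$. Consider (5.1) with $a=1/4$ and $b=0$, started at $z_0=z_{\tau/\tau_{\rm fac}}$. For all small $\tau$, every $P$-related method satisfies
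$$\liminf_k\Delta_k^{1/k}\ge1-C\tau^{2/3}.$$
The same holds for HMLBFGS if $\mu$ is sufficiently large in terms of $M_{\rm cur}$ and $\tau_{\rm fac}$.

*Proof.* The start is warm with $K=3/(2\tau_{\rm fac})$. A $P$-related method has $\lambda_k\asymp1$. By (2.7), (2.8) and (5.4),
$$D_k\gtrsim g_k^TP_k^{-1}g_k,\qquad\|z_{k+1}-z_k\|^2\lesssim\omega(z_k)\,d_k^TP_kd_k\lesssim\omega(z_k)D_k.$$
Take $\ell=v_\tau-v$. Lemma 5.1 verifies conditions 1–3 of Lemma 5.2 with $\iota=\bar\lambda=1$ and $\epsilon=\tau^{2/3}$. For $\eta=\sqrt{K\tau}$ we have $\Delta_0\le\eta^2$, and for small $\tau$,
$$\ell_0=\bigl(\tau_{\rm fac}^{-2/3}-1+o(1)\bigr)\bigl(\tau^2/(4\mu)\bigr)^{1/3}\ge\eta^{7/5}.$$
Lemma 5.2 proves the first assertion.

On $\mathcal W_\tau$, (2.3) gives $|r_1|\le4K\tau$. Hence $\pi_1\ge\pi_->0$ and $\vartheta_1\ge2c/\tau$, where $\pi_-$ and $c$ depend only on $K$. For small $\tau$ we also have $\|\nabla f_1\|\le1$. Thus
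$$d^T\nabla^2\Phi\,d\ge\pi_-\mu\|d_x\|^2+\frac c\tau(q_1^Td)^2,\qquad\|d\|^2\le3\|d_x\|^2+2(q_1^Td)^2.$$
If $\mu\ge3M_{\rm cur}/\pi_-$, then $\nabla^2\Phi\succeq M_{\rm cur}I$ on $\mathcal W_\tau$ for small $\tau$. Every pair then fails (2.6), so the HMLBFGS run is $P$-related. ∎

The diagonal matrix also damps directions that are tangent to the kink of $f$. This costs a full power of $\tau$.

**Theorem 6.2 (The diagonal method).** There is a strictly complementary problem with two quadratic components in two variables that has the following property. For all small $\tau$ there is a warm start from which every $P^{\rm d}$-related method satisfies $\liminf_k\Delta_k^{1/k}\ge1-C\tau$.

*Proof.* Keep only $f_1$ and $f_2$ in (5.1), with $\mu=1$, $a=1/4$ and $b=0$. Express them in variables $x_1,x_2$ through
$$u=(x_1+x_2)/\sqrt2,\qquad v=(x_1-x_2)/\sqrt2.$$
In the coordinates $(r_1,r_2,v)$, formula (5.2) holds with two summands, and $v_\tau=0$. Start with $r_1,r_2$ equal to their values at $z_\tau$ and with $v=\sqrt\tau$. Then $\Delta_0=\tau/2$, so the start is warm with $K=3/2$.

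On $\mathcal W_\tau$ we have $\omega_1\asymp\omega_2\asymp\tau$, and both entries of $\nabla f_1$ are bounded away from zero. Hence $P^{\rm d}\asymp\tau^{-1}I$. Since $\lambda_k\asymp1$, (2.7) and (2.8) give
$$D_k\gtrsim\tau\|g_k\|^2,\qquad\|z_{k+1}-z_k\|^2\lesssim\tau D_k.$$
The proof of (5.5) gives $\xi_1^2+\xi_2^2\lesssim\tau\Delta$ and $v^2\le2\Delta$. By convexity in $(r_1,r_2,v)$, we have $\Delta\le C\|g\|\sqrt{\tau\Delta}+v^2$. Therefore $\Delta_k\lesssim v_k^2+D_k$. Apply Lemma 5.2 with $\ell_k=v_k$, $\iota=0$, $\bar\lambda=1$, $\epsilon=\tau$ and $\eta=\sqrt\tau$. ∎

## 7 Lower Bounds for Arbitrary Starts

This section constructs a run of HMLBFGS from its prescribed initialization $(x_0,f(x_0))$. The method stores a pair while approaching the kink $u=0$. At the kink, this pair underestimates the curvature by a factor of order $\tau$. The resulting oscillation makes every new pair fail (2.6), so the old pair is never replaced.

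Fix any algorithmic parameters. Choose $\mu\in(m_{\rm cur},M_{\rm cur})$, and then choose $a$ with
$$0<a<\min\{1/4,\ 1-\beta,\ 1/(4\chi_0)\},\qquad m_{\rm cur}(1+a^2)<\mu.$$
Set
$$\gamma=2\chi_0a<\tfrac12,\qquad\kappa=\frac{4(a(1-a))^{3/2}}\mu,\qquad\nu=1-\beta^{1/4}.$$
Call $\tau$ *nonresonant* if $|1-\beta^j\kappa/\tau|\ge\nu$ for every integer $j$. For each $a$ there are arbitrarily small nonresonant values. If two admissible values of $a$ are chosen so that their values of $\kappa$ have ratio $\sqrt\beta$, then every $\tau$ is nonresonant for at least one of them.

Let $\sigma>0$ be small, and chosen so that
$$\hat\lambda:=\mu\sigma'/a\ \text{ is a power of }\beta,\qquad\sigma':=(1-\gamma)^2\sigma.$$
Take $b\in\{0,\sigma\}$ in (5.1), and let $\tau\le\sigma^4$. In Lemmas 7.1 and 7.2, all constants are independent of $\sigma$ and $b$ as well as $\tau$.

When the memory holds a single pair $(s,y)$, define
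$$p=s^Tg,\qquad\theta=\|g-\rho py\|_{P^{-1}},\qquad w=\chi P^{-1}(g-\rho py).$$
By (2.5) and (5.4),
$$d=-w-\rho(p-y^Tw)s,\qquad-g^Td=\rho p^2+\chi\theta^2,\qquad\|w\|\lesssim\sqrt\omega\,\theta.\tag{7.1}$$
Multiplying $s$ and $y$ by a common factor does not change $d$. We use the scaling in (7.2) below.

### 7.1 The first three iterations

**Lemma 7.1.** For small $\sigma$, there is a nonempty open set of points $x_0=(\sigma,-\sigma)+O(\sigma^2)$ with the following property. After three iterations from $(x_0,f(x_0))$, the memory holds exactly one pair. Up to a common factor, it is
$$s=(-1,0,-a)+O(\sigma),\qquad y=(-\mu,0,0)+O(\sigma).\tag{7.2}$$
Moreover, $v_k=-\sigma+O(\sigma^2)$ for $k\le3$. At $z_3$ we have $\Phi\lesssim\sigma^2$ and $\theta/2<p<2\theta$.

*Proof.* Take $x_0=(\zeta\sigma,-\sigma)$ with $\zeta\in[1/2,2]$. Then $r(z_0)=(0,-\zeta\sigma,-\sigma)$. At points with $r=(O(\sigma^2),O(\sigma),-\sigma+O(\sigma^2))$, formula (5.2) gives
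$$\Phi=r_2^+-ar_2+O(\sigma^2).\tag{7.3}$$
Also, if $|r_i|\gtrsim\sigma^2$, then $\pi_i$ is within $O(\sigma^4)$ of $0$ or $1$, according to the sign of $r_i$.

*First iteration.* At $z_0$ we have $G=(O(1),-a+O(\sigma),O(\sigma))$. By (5.4),
$$Jd_0=\bigl(O(\tau),\ \gamma\zeta\sigma+O(\sigma^2),\ O(\sigma^2)\bigr).$$
By (5.3) and (7.3), both $g_0^Td_0$ and $\Phi(z_0+d_0)-\Phi(z_0)$ equal $-a\gamma\zeta\sigma+O(\sigma^2)$. The unit step is therefore accepted.

The quadratic term in (5.3) makes $r_1(z_1)$ positive and of order $\sigma^2$. Thus $\pi_1$ changes from $1/2$ to $1-O(\sigma^4)$, and the last entry of $g$ changes by $-1/2+O(\sigma^4)$. The step has length $O(\sigma)$, so its pair is rejected.

*Second iteration.* At $z_1$ we have $G=(a,-a,0)+O(\sigma)$. Hence
$$Jd_1=\bigl(-(\gamma+O(\sigma))r_1(z_1),\ \gamma(1-\gamma)\zeta\sigma+O(\sigma^2),\ O(\sigma^2)\bigr).$$
The unit step is accepted for the same reason. At $z_2$ the residual $r_1$ is still positive and of order $\sigma^2$, while $r_2=-\zeta\sigma'+O(\sigma^2)$ and $r_3=-\sigma+O(\sigma^2)$.

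At both $z_1$ and $z_2$ we have $g=(\nabla f_1,0)+O(\sigma^4)$. Dividing the new pair by $\gamma(1-\gamma)\zeta\sigma$ therefore gives (7.2). It follows that
$$\frac{s^Ty}{\|s\|^2}=\frac\mu{1+a^2}+O(\sigma),\qquad\frac{\|y\|^2}{s^Ty}=\mu+O(\sigma),$$
so this pair is stored. At every point with $\|x\|\lesssim\sigma$ and $\omega\lesssim\sigma$, we now have
$$\rho=\frac1\mu+O(\sigma),\quad Js=(0,1,0)+O(\sigma),\quad p=\pi_2-a+O(\sigma),\quad\theta\lesssim\sqrt\sigma.\tag{7.4}$$

*Third iteration.* By (7.1) and (7.4), $d_2=(a/\mu)s+O(\sigma)$ and $g_2^Td_2=-a^2/\mu+O(\sigma)$. For $0\le\lambda\le\hat\lambda/\beta$,
$$r(z_2+\lambda d_2)=\bigl(0,\ \sigma'(\lambda/\hat\lambda-\zeta),\ -\sigma\bigr)+O(\sigma^2).$$
Restrict $\zeta$ to $[1-C'\sigma,1+C'\sigma]$. Choose the constant $C'$ so large that $r_2(z_2+\hat\lambda d_2)$ is at least $\sigma^2$ at the left endpoint and at most $-\sigma^2$ at the right endpoint.

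By (7.3), the values of $\Phi$ at $\lambda=0$, $\hat\lambda$ and $\hat\lambda/\beta$ are, up to $O(\sigma^2)$,
$$a\sigma',\qquad0,\qquad(1-a)(\beta^{-1}-1)\sigma'.$$
The third exceeds the first because $a<1-\beta$. By convexity, every $\lambda\ge\hat\lambda/\beta$ is rejected. The step $\hat\lambda$ is accepted, since its Armijo threshold is $(1-\alpha)a\sigma'+O(\sigma^2)$.

Thus $z_3$, $s$ and $y$ depend continuously on $\zeta$. By (7.4), the value of $p-\theta$ at $z_3$ is positive at the left endpoint and negative at the right endpoint. Choose $\zeta$ with $p=\theta$. This common value is positive. Otherwise $g_3=0$, whereas
$$\Phi(z_3)\ge\mu v_3^2/2>3\tau/2\ge\Phi(z_\tau).$$

During the third step, $p$ changes from $-a+O(\sigma)$ to $O(\sqrt\sigma)$. Hence $\|g_3-g_2\|\gtrsim1$, while $\|z_3-z_2\|\lesssim\sigma$. The third pair is rejected. All tests above are decided by strict inequalities, so the conclusions persist in a neighborhood of $x_0$. ∎

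### 7.2 An invariant region

**Lemma 7.2.** If $\sigma$ is small and $\tau\le\sigma^4$ is nonresonant, then in the runs of Lemma 7.1 the memory never changes again. For all $k\ge3$,
$$\lambda_k\asymp\tau,\qquad|p_k|\asymp\theta_k>0.$$

*Proof.* For $k\ge3$ we have $\Phi(z_k)\lesssim\sigma^2$. By (2.3), $\|x_k\|\lesssim\sigma$ and $|r_1|\lesssim\sigma^2$. Hence $\omega\lesssim\sigma$, and (7.4) applies. Put
$$\psi=\frac{|p|}\theta,\qquad\Lambda^*=2(1-\alpha)\Bigl(1+\frac\chi{\rho\psi^2}\Bigr).$$
Since $\chi/\rho\asymp1$, there are constants $0<\psi_1\le1\le\psi_2$ such that
$$\psi\le\psi_1\ \Rightarrow\ \beta\Lambda^*\ge4,\qquad\psi\ge\psi_2\ \Rightarrow\ \Lambda^*\le2-\alpha.$$
Let $\psi_-=\nu\psi_1/2$. Let $\bar\Lambda\ge2$ be a constant upper bound for $2\Lambda^*$ on $\psi\ge\psi_-$, and let $\psi_+=2\bar\Lambda\psi_2$. These constants are fixed before $\sigma$.

We show that an iteration with $\theta>0$ and $\psi\in[\psi_-,\psi_+]$ preserves these two conditions and the memory. Both conditions hold at $z_3$.

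*Step length.* By (7.1), $d=-\rho p\,(s+O(\sqrt\sigma))$, and $|p|\lesssim\theta\lesssim\sqrt\sigma$. Consider $\lambda=\Lambda\tau/\kappa$ with $0<\Lambda\le\bar\Lambda$. The segment $[z,z+\lambda d]$ has length $O(\tau|p|)$. By (7.4) and $\phi''\le1/(2\tau)$, we have $\pi_2=a+O(\sqrt\sigma)$ along it. Then (2.1) and (7.4) give, on this segment,
$$\|\nabla^2\Phi\|\lesssim\frac1\tau,\qquad\rho\,s^T\nabla^2\Phi\,s=\frac{\rho\vartheta_2}2+O\Bigl(\frac\sigma\tau\Bigr)=\frac\kappa\tau\bigl(1+O(\sqrt\sigma)\bigr).$$
Taylor's formula yields
$$\Phi(z+\lambda d)-\Phi(z)=-\lambda(\rho p^2+\chi\theta^2)+\tfrac12\lambda\Lambda\rho p^2\bigl(1+O(\sqrt\sigma)\bigr)$$
and
$$p(z+\lambda d)=\bigl(1-\Lambda+O(\sqrt\sigma)\bigr)p.\tag{7.5}$$
The Armijo condition therefore reads $\Lambda(1+O(\sqrt\sigma))\le\Lambda^*$. It fails at $\Lambda=\bar\Lambda$, which corresponds to a step smaller than one. By convexity it fails for all larger steps. The accepted step thus satisfies
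$$\beta\Lambda^*-O(\sqrt\sigma)\le\Lambda\le\Lambda^*+O(\sqrt\sigma).\tag{7.6}$$
In particular, $\lambda\asymp\tau$.

*Rejection of the new pair.* Use the subscript "new" for the next iterate. By (7.5) and (7.6), $|s^T(g_{\rm new}-g)|\gtrsim|p|$. The step has length $O(\tau|p|)$, so the new pair fails (2.6).

*Change in $\theta$.* Since $\|g_{\rm new}-g\|\lesssim|p|$, the vector $g-\rho py$ changes by $O(\sqrt\sigma\,\theta)$ in the $P^{-1}$ norm. Each $\omega_i\ge\tau$ changes by a factor $1+O(\sqrt\sigma)$, and each $q_i$ changes by $O(\tau\sqrt\sigma)$. For any vector $h$, the norm $\|h\|_P$ is the Euclidean norm of the vector formed from $(\delta I+\bar L\Pi_x)^{1/2}h$ and the numbers $q_i^Th/\sqrt{2\omega_i}$. Hence the $P$ norm and its dual change by a factor $1+O(\sqrt\sigma)$. Consequently
$$\theta_{\rm new}=\bigl(1+O(\sqrt\sigma)\bigr)\theta>0,\qquad\psi_{\rm new}=\bigl(|1-\Lambda|+O(\sqrt\sigma)\bigr)\psi.$$

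*Invariance.* For small $\sigma$, the following four cases give both bounds on $\psi_{\rm new}$.

- If $\psi\le\psi_1$, then (7.6) gives $\Lambda\ge3$. Hence $\psi_{\rm new}\ge\psi\ge\psi_-$.
- If $\psi\ge\psi_1$, then nonresonance gives $|1-\Lambda|\ge\nu$. Hence $\psi_{\rm new}\ge\nu\psi_1/2=\psi_-$.
- If $\psi\ge\psi_2$, then (7.6) gives $\beta(1-\alpha)\le\Lambda\le2-\alpha/2$. Hence $\psi_{\rm new}\le\psi\le\psi_+$.
- If $\psi\le\psi_2$, then $\psi_{\rm new}\le2\bar\Lambda\psi_2=\psi_+$.

This completes the induction. ∎

### 7.3 The resulting rates

**Theorem 7.3 (The exponents $1$ and $5/3$).** Fix any HMLBFGS parameters. Choose $\mu$, $a$ and a sufficiently small $\sigma$ as above, and let $b\in\{0,\sigma\}$. There are $c,C>0$ with the following property. For every small nonresonant $\tau$, there is a nonempty open set of points $x_0$ such that the run on (5.1) from $(x_0,f(x_0))$ satisfies $c\tau\le\lambda_k\le C\tau$ for all $k\ge3$. In addition:

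1. If $b=\sigma$, the problem is strictly complementary, and $\Delta_{k+1}\ge(1-C\tau)\Delta_k>0$ for all $k\ge3$.
2. If $b=0$, then $\liminf_k\Delta_k^{1/k}\ge1-C\tau^{5/3}$. Moreover,
$$\|g_k\|\ge c\tau^{2/3}\exp(-C\tau^{5/3}k)\qquad(k\ge0),\tag{7.7}$$
$$f(x_k)-f^*\ge c(1+\tau k)^{-2}\qquad(0\le k\le c\tau^{-5/3}).\tag{7.8}$$

*Proof.* Take the runs of Lemma 7.1. The step bounds are in Lemma 7.2.

For item 1, we have $\theta\le\|g\|_{P^{-1}}+O(\sqrt\sigma)|p|$ and $|p|\asymp\theta$. Thus $\theta\lesssim\|g\|_{P^{-1}}$. Taking $d=-P^{-1}g$ in (2.2) shows that $\|g\|_{P^{-1}}^2\le2\Delta$. By (2.8) and (7.1),
$$D_k\lesssim\tau\theta_k^2\lesssim\tau\Delta_k.$$

For item 2, use $\ell$ from Lemma 5.1 with $\varpi=s_v/s_u=O(\sigma)$, where $s_u,s_v$ are the first two entries of $s$. The linear part of $\ell$ vanishes on $s$. Write $\ell_k=\ell(z_k)$. By (7.1) and (2.8), for $k\ge3$,
$$(\ell_{k+1}-\ell_k)^2\lesssim\lambda_k^2\|w_k\|^2\lesssim\tau\,\omega(z_k)D_k.$$
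Lemma 4.1 gives $D_k\gtrsim\tau g_k^TP_k^{-1}g_k$. Lemma 5.1 now verifies conditions 1–3 of Lemma 5.2 from index $3$ onward, with
$$\iota=1,\qquad\bar\lambda=\tau,\qquad\epsilon=\tau^{2/3},$$
and with $C_1$ independent of $\sigma$. We also have $\Delta_3\lesssim\sigma^2$ and $\ell_3=\sigma+O(\sigma^2)$. The initial conditions of Lemma 5.2 therefore hold with $\eta\asymp\sigma$, once $\sigma$ is small. Fix such a $\sigma$, and let constants depend on it from now on.

Lemma 5.2 gives the asymptotic rate, and (5.6) gives $\ell_k\gtrsim\tau^{2/3}\exp(-C\tau^{5/3}k)$. By convexity and Lemma 5.1, $\Delta_k\lesssim\|g_k\|\sqrt{\Delta_k}$. Hence $\|g_k\|\gtrsim\sqrt{\Delta_k}\gtrsim\ell_k$, which proves (7.7) for $k\ge3$.

For $3\le k\le\tau^{-5/3}$, (5.6) gives $1/\ell_k\lesssim1+\tau k$. Since $\ell_k\le\sqrt2\|x_k-x_\tau\|$ and $\|x_\tau\|\lesssim\tau^{2/3}$, we obtain $\|x_k\|\gtrsim(1+\tau k)^{-1}$ for $k\le c\tau^{-5/3}$ with $c$ small. The inequality $f(x)\ge\mu\|x\|^2/2$ proves (7.8) for $k\ge3$.

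For $k<3$, both estimates follow from the proof of Lemma 7.1, where $\|g_k\|\gtrsim1$ and $|v_k|\asymp\sigma$. ∎

By (7.7), the stopping test $\|g_k\|_\infty\le\tau$ requires $\Omega(\tau^{-5/3}\log(1/\tau))$ iterations. The slowdown also appears in the original objective, at the accuracy of the smoothing itself.

**Corollary 7.4.** In the runs of Theorem 7.3 with $b=0$, HMLBFGS needs $\Omega(\tau^{-3/2})$ iterations to reach $f(x_k)-f^*\le3\tau$. From the same starting points, the unpreconditioned variant needs $O(\tau^{-1}\log(1/\tau))$ iterations.

*Proof.* The first claim follows from (7.8).

For the second, (2.3) and $t=f_1(x)-r_1$ give $\Phi(z)\gtrsim\|z\|^2$ on the initial sublevel set. Also, $\Phi(0)=3\tau/2$. While $\Phi(z_k)>3\tau$, convexity gives
$$\tfrac12\Phi(z_k)\le\Phi(z_k)-\Phi(0)\le\|g_k\|\|z_k\|\lesssim\|g_k\|\sqrt{\Phi(z_k)}.$$
By (4.1), $\Phi(z_{k+1})\le(1-c\tau)\Phi(z_k)$ during this phase. Since $f\le\Phi$, the claim follows. ∎

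## 8 Conclusions and Future Work

Under Assumption 2.1 and with fixed parameters, the asymptotic convergence factor of HMLBFGS can be bounded by $1-c\tau^{5/3}$, and this exponent cannot be lowered. It is the sum of two losses. An outdated secant pair costs a factor $\tau$ in the step length. An active component with zero multiplier costs a factor $\tau^{2/3}$, because the majorizer overestimates its curvature.

The first loss is a worst-case effect. The open sets in Theorem 7.3 depend on $\tau$, and we do not claim that they are large. Warm starts remove this loss, as does retesting the pairs in the metric $P$. The second loss survives both remedies. The diagonal majorizer gives uniform step lengths, but its worst-case exponent is $1$.

Two questions remain open. The first is the exact worst-case cost of reaching accuracy $O(\tau)$ from a bounded set of starting points, for which Corollary 7.4 gives only a lower bound. The second is whether curvature thresholds that depend on $\tau$ can improve the exponent $2/3$.

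## References

[1] W. Zhao, *Preconditioned hyperbolic smoothing modified L-BFGS algorithms for finite minimax problems*, arXiv preprint, August 2026.

[2] W. Zhao, *A diagonally modified L-BFGS method for finite minimax problems*, arXiv:2608.29300, version of September 2026.

[3] W. Zhao, *Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems*, arXiv:2609.13754.

[4] A. M. Bagirov, A. Al Nuaimat and N. Sultanova, *Hyperbolic smoothing function method for minimax problems*, Optimization 62 (2013), 759–782.

[5] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim. 25 (2015), 185–209.

[6] F. Mannel, H. O. Aggrawal and J. Modersitzki, *A structured L-BFGS method and its application to inverse problems*, arXiv:2310.07296.

[7] D.-H. Li and M. Fukushima, *On the global convergence of the BFGS method for nonconvex unconstrained optimization problems*, SIAM J. Optim. 11 (2001), 1054–1064.

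[8] F. Mannel, *A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization*, arXiv:2401.03805.

[9] D. Li, *On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism*, arXiv:2607.05836.

[10] A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, arXiv:1810.00292.

[11] A. Asl and M. L. Overton, *Behavior of limited memory BFGS when applied to nonsmooth functions and their Nesterov smoothings*, arXiv:2006.11336.

[12] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. 11 (1959), 1–16.

[13] S. J. Wright and D. Orban, *Properties of the log-barrier function on degenerate nonlinear programs*, Math. Oper. Res. 27 (2002), 585–613.

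[14] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), 263–265.
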